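# An Incomplete Parser Can Be Exactly Unbiased on Spans

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-down parser of Shen et al. (2018a) reaches only a vanishing fraction of binary trees, and on random scores it favours right-branching structures (Dyer et al., 2019). We ask whether the first defect forces the second, and show that at the level of spans it does not. For every sentence length, we construct a distribution of word scores under which the unmodified parser returns each span with exactly its probability under the uniform distribution on *all* binary trees. On every treebank, its expected F1 therefore equals that of the uniform baseline. We also prove three limits on this result: it fails for pairs of spans, it fails for scores whose distribution is invariant under reversal, and it fails on very long inputs if the baseline is a parser that scores the gaps between words.

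## 1 Introduction

Trees extracted from a language model reflect the extraction algorithm as well as the model. Dyer et al. (2019) made this point for the parser of Shen et al. (2018a, 2019), which they named the $\overline{\mathrm{COO}}$ parser because it never outputs the bracket string ")((". They compared two charts of span probabilities. When all binary trees are equally likely, the probability of a span depends only on its length. When the parser runs on randomly ordered scores, a suffix is twice as likely as the prefix of the same length. They attributed this bias to the missing trees in combination with greedy search.

How much of the bias is due to the missing trees alone? The forbidden string is asymmetric, and almost every large tree contains it. One might therefore expect that no weighting of the remaining trees could restore the uniform chart.

This paper makes two contributions. First, we show that the uniform chart can be restored exactly, at every length, by an explicit weighting (§3, §4.1). Second, we identify where the asymmetry does survive: in pairs of spans (§4.1), and in the parser's response to direction-neutral scores (§4.2). We also show that the result depends on the choice of baseline (§5).

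It follows that incompleteness and bias need separate tests. A parser can miss almost every tree and still agree with the uniform baseline on every expected bracket count.

## 2 $\overline{\mathrm{COO}}$ Parsers

The parser takes distinct scores $s_1,\dots,s_n$, one per word. It returns a single word unchanged. On longer input it finds the highest-scoring word $w$ and recursively builds a tree $T_1$ on the words before $w$ and a tree $T_2$ on the words after it. It returns
$$(T_1\ (w\ T_2)),$$
or $(w\ T_2)$ if $w$ is first, or $(T_1\ w)$ if $w$ is last. This is the R-variant of Dyer et al. (2019). Our results transfer to their L-variant by reflection. A tree is *recoverable* if some score vector produces it.

For $0\le i<j\le n$, the *span* $(i,j)$ covers words $i+1,\dots,j$. The *split* $(i,k,j)$ divides it into the children $(i,k)$ and $(k,j)$. We call a constituent *bound* if it is a right child whose sibling has at least two words, and *free* otherwise. The characterization of Dyer et al. can be restated as follows.

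**Lemma 1.** *A tree is recoverable if and only if every bound constituent of length at least 2 splits off its first word.*

All proofs are in Appendix B.

Let $c_n$ be the number of binary trees on $n$ words, so that $c_1,c_2,\ldots=1,1,2,5,14,42,\ldots$ Contracting a constituent to one word shows that a span of length $\ell=j-i$ occurs in
$$M(i,j)=c_\ell\,c_{n-\ell+1}$$
trees. We call $M/c_n$ the *uniform chart*.

## 3 Removing the Bias on Six Words

We first demonstrate the method for $n=6$, where there are 42 trees. Weight each split by the number of trees that use it. The span $(2,6)$ is then bound with weight 5, but splits off its first word with weight only 4. By Lemma 1, no distribution on recoverable trees has these split weights.

However, different split weights can give the same span weights. Table 1 shows such a change.

| Span | $M$ | Uniform weights | New weights | New weight as a bound constituent |
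|---|---|---|---|---|
| (0,6) | 42 | 14, 5, 4, 5, 14 | 14, 4, 4, 6, 14 | 0 |
| (0,5) | 14 | 5, 2, 2, 5 | 4.5, 2.5, 3, 4 | 0 |
| (1,6) | 14 | 5, 2, 2, 5 | 6, 1, 1.5, 5.5 | 0 |
| (0,4) | 10 | 4, 2, 4 | 3.5, 3.5, 3 | 0 |
| (1,5) | 10 | 4, 2, 4 | 3, 2, 5 | 0 |
| (2,6) | 10 | 4, 2, 4 | 5, 0.5, 4.5 | 4 |
| (0,3) | 10 | 5, 5 | 6, 4 | 0 |
| (1,4) | 10 | 5, 5 | 5, 5 | 0 |
| (2,5) | 10 | 5, 5 | 5, 5 | 2.5 |
| (3,6) | 10 | 5, 5 | 6, 4 | 5 |

*Table 1: Weights of the splits of each span, listed from left to right. A span of length 2 has one split, of weight 14.*

Each span still has total weight $M$ as a parent and, apart from the root, as a child. In each row, the first new weight now exceeds the bound weight. We can therefore make every bound occurrence of a span split off its first word, and assign the remaining weight to its free occurrences. This produces only recoverable trees, and their chart is the uniform one.

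## 4 Analysis of the Span Probabilities

We now show that this succeeds at every length (§4.1), and explain why it requires asymmetric scores (§4.2).

### 4.1 Incomplete support without bias

**Proposition 1.** *For every $n\ge2$, there is a distribution on score vectors under which*

1. *the parser returns every recoverable tree with positive probability, and*
2. *every span of length $\ell$ is a constituent with probability exactly $c_\ell c_{n-\ell+1}/c_n$.*

Appendix A gives the split weights explicitly. Table 1 is the case $n=6$.

All binary trees on a sentence have the same number of brackets. For a fixed gold tree, unlabelled precision, recall and F1 are therefore linear in the indicators of the predicted spans, at both sentence and corpus level. So with the scores of Proposition 1, **the parser has the same expected F1 as the uniform baseline on every treebank**.

For example, Dyer et al. estimate an F1 of 37.5 on WSJ10 for randomly ordered scores, against 33.7 for uniform trees. This whole difference can be removed without adding or deleting a single tree from the parser's range.

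The agreement cannot be extended to pairs of spans.

**Proposition 2.** *For $n\ge6$, no distribution on recoverable trees gives every pair of spans the same joint probability as the uniform distribution on all binary trees.*

### 4.2 Direction-neutral scores

Call a score distribution *reversible* if $(s_1,\dots,s_n)$ and $(s_n,\dots,s_1)$ have the same law. Arbitrary dependence between the scores is allowed.

**Proposition 3.** *For reversible scores and $2\le\ell\le n-1$,*
$$\Pr[(n-\ell,n)\text{ is a constituent}]-\Pr[(0,\ell)\text{ is a constituent}]=\Pr\bigl[s_\ell=\max(s_1,\dots,s_{\ell+1})\bigr].$$
*For $n\ge4$, no reversible distribution produces the uniform chart.*

When all orderings are equally likely, both the right side and the prefix probability equal $1/(\ell+1)$. This recovers the factor of two observed by Dyer et al.

Together, Propositions 1 and 3 locate the bias in the way the greedy rule maps scores to trees. The set of recoverable trees admits an unbiased weighting, but the scores must have a direction of their own to produce it.

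## 5 A Baseline That Cannot Be Matched

A standard repair is to score the $n-1$ gaps between words and split at the highest gap (Shen et al., 2018b; Dyer et al., 2019). With randomly ordered scores, this parser has a chart that is symmetric but differs from the uniform one. Proposition 1 does not carry over to it.

**Proposition 4.** *For $n\ge3\times10^6$, no distribution on recoverable trees has the chart of the gap-scoring parser with randomly ordered scores.*

The reason is that a chart determines the expected mean depth of a word. For the gap-scoring parser this depth is asymptotic to $2\ln n$. In any recoverable tree it is at least $\log_\varphi n-O(1)$, where $\varphi$ is the golden ratio and $1/\ln\varphi=2.078\ldots$

We have not optimized the threshold, which is far beyond natural sentence lengths. The proposition shows that a symmetric baseline with full support need not be matchable.

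## 6 Related Work

The closest work is Dyer et al. (2019), to whom the forbidden string and the comparison of charts are due. Later studies of bias have been mainly experimental. Kim et al. (2020) adopt gap scoring and add an explicit right-skew term. Li et al. (2020) measure bias by comparing a language with its reversal, and Ishii and Miyao (2023) construct texts designed to carry no information about branching direction. Li and Risteski (2021) prove that limited context restricts which parses syntactic distances can represent. To our knowledge, the question of which charts the recoverable trees can realize has not been studied.

Our proof builds on standard ideas. Representing a distribution on derivations by balanced weights is the hypergraph-flow view of dynamic programming (Martin et al., 1990). For binary trees it corresponds to the universal polytope of triangulations of a polygon (De Loera et al., 1996). Signed changes that preserve marginals are familiar from contingency tables (Diaconis and Sturmfels, 1998). Proposition 4 combines the entropy bound for codes with unequal letter costs (Krause, 1962) with the path length of a random binary search tree (Knuth, 1998). The new ingredient is an explicit change of the Catalan weights that meets the parser's constraint at every span and every length.

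## 7 Discussion

A chart computed from random scores tests a parser and a score distribution together. In the present case, the skewed chart is a real property of the greedy rule, but the missing trees do not force it. Conversely, a perfectly uniform chart does not show that a parser is complete, or even close to complete.

Our scores are constructed for the purpose, and we make no claim that a language model produces anything like them. The warning of Dyer et al. about published F1 scores therefore stands.

Our distribution is also unbiased only at the level of single spans. We leave open whether the uniform chart can always be realized on the trees that both the L- and R-variants recover. That would allow the whole distribution to be invariant under reflection.

## Appendix A: Details of the Construction

### A.1 Notation

Put $c_0=0$, and write $[E]$ for the indicator of a condition $E$. For $k\ge1$, let
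$$\gamma_k=\frac{c_{k+1}}{c_k}=4-\frac6{k+1},\qquad \rho_k=\frac{c_{k-1}}{c_k}.$$
Thus $\gamma_1=1$ and $\rho_1=0$. For $k\ge2$ we have $2\le\gamma_k<4$ and $\rho_k\gamma_k>1$. The numbers $\rho_k=1/\gamma_{k-1}$ decrease through $1,\frac12,\frac25,\dots$ to $\frac14$.

For a span with $i$ words to its left and $r$ to its right, put $m=i+r+1$, so that $M=c_\ell c_m$. Define
$$U=\sum_{h=1}^{i}\frac{c_hc_{m-h}}{c_m},\qquad V=\sum_{h=1}^{r}\frac{c_hc_{m-h}}{c_m},$$
$$X=\rho_m[i\ge1],\qquad Y=\rho_m[r\ge1],\qquad W=\rho_m[i,r\ge1].$$
Then $U\ge X\ge W$, $V\ge Y\ge W$ and $W\le\frac12$. All five quantities vanish at the root, where $m=1$. Elsewhere the Catalan recurrence gives $U+V=1$.

### A.2 The weights

Let $C(x)=\sum_kc_kx^k$, so that $C(x)(1-C(x))=x$. We work with the formal power series
$$u=C(x),\qquad\alpha=C(p),\qquad\beta=C(q),\qquad v=C(y),$$
and write $\bar u=1-u$, and similarly for the others. Since $x-y=(u-v)(1-u-v)$,
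$$\frac1{1-u-v}=\sum_{i,r\ge0}c_{i+r+1}x^iy^r.$$

Consider a split $(i,k,j)$, and put $a=k-i$, $b=j-k$ and $r=n-j$. For a series $F$, let $\langle F\rangle$ be the coefficient of $x^ip^aq^by^r$ in $\alpha\beta F/(1-u-v)$, divided by $c_ac_bc_m$. Define
$$P=\frac{(\alpha-\beta)(\alpha-u)(\beta-v)}{\bar\alpha\bar\beta},\qquad
Q=(\beta-\alpha)\left(\frac{u\alpha(\alpha-u)}{\bar\alpha}+\frac{v\beta(\beta-v)}{\bar\beta}\right),$$
$$Z(a,b,m)=[a=1](\gamma_m-\gamma_b)+[b=1](\gamma_a-\gamma_m)+[m=1](\gamma_b-\gamma_a).$$
The weight of the split is
$$t(i,k,j)=c_ac_bc_m\,f,\qquad f=1+\tfrac12\langle P+Q\rangle+\tfrac14Z(a,b,m).\tag{1}$$
The uniform weights correspond to $f=1$.

### A.3 Evaluating the weights

The map $\langle\cdot\rangle$ is linear, and it factors over a product of a series in $p$, a series in $q$ and a series in $(x,y)$. From $\alpha\bar\alpha=p$ and $\alpha/\bar\alpha=\alpha^2/p$ we get
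$$\langle1\rangle=1,\qquad\langle\bar\alpha\rangle=[a=1],\qquad\langle\bar\alpha^2\rangle=[a=1]-\rho_a,\qquad\langle1/\bar\alpha\rangle=\gamma_a,$$
and likewise for $\beta$. From $u\bar u=x$, $v\bar v=y$ and $uv=x-u(1-u-v)$ we get
$$\langle u\rangle=U,\quad\langle v\rangle=V,\quad\langle u\bar u\rangle=X,\quad\langle v\bar v\rangle=Y,\quad\langle uv\rangle=W.$$

To evaluate $P$, expand it as
$$P=\bar u\bar v\left(\frac1{\bar\alpha}-\frac1{\bar\beta}\right)+\bar u-\bar v+\bar\alpha\left(\frac{\bar v}{\bar\beta}-1\right)-\bar\beta\left(\frac{\bar u}{\bar\alpha}-1\right).$$
For $Q$, use the following identity and its mirror image:
$$\frac{\alpha(\alpha-u)(\alpha-\beta)}{\bar\alpha}=\bar u\bar\beta\left(\frac1{\bar\alpha}-1\right)-(\bar u+\bar\beta)(1-\bar\alpha)+\bar\alpha-\bar\alpha^2.$$
The rules for $\alpha$ turn this expression into $0$ when $a=1$. When $a\ge2$, they turn it into
$$(\gamma_a-1)\bar u\bar\beta-\bar u-\bar\beta+\rho_a.\tag{2}$$

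Substitution now gives $f=1$ when $a=b=1$. At the root, $f=1+(\gamma_a-\gamma_b)/4$ if $a,b\ge2$, and $f=1$ otherwise. The remaining cases, with $m\ge2$, are:
$$a,b\ge2:\quad f=1+\tfrac12\bigl(W(\gamma_a-\gamma_b)+V(1+\rho_b)-U(1+\rho_a)+X-Y\bigr),\tag{3}$$
$$a=1<b:\quad f=1+\tfrac12\bigl((U-W+Y)(\gamma_b-2)-W-V(1-\rho_b)\bigr)+\tfrac14(\gamma_m-\gamma_b),\tag{4}$$
$$b=1<a:\quad f=1-\tfrac12\bigl((V-W+X)(\gamma_a-2)-W-U(1-\rho_a)\bigr)-\tfrac14(\gamma_m-\gamma_a).\tag{5}$$
In (4) and (5), the last term is the contribution of $Z$.

## Appendix B: Proofs of Propositions

### B.1 Proof of Lemma 1

The parser creates a bound constituent of length at least 2 only as the part $(w\ T_2)$ of $(T_1\ (w\ T_2))$. This constituent splits off its first word.

Conversely, a tree on at least two words that satisfies the condition has one of the forms $(w\ T_2)$, $(T_1\ w)$ or $(T_1\ (w\ T_2))$. The subtrees $T_1,T_2$ satisfy the condition too. Choose their scores by induction, and give $w$ a higher score than all the others. ∎

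### B.2 Proof of Proposition 1

The weight of $(i,j)$ as a bound constituent is
$$D(i,j)=\sum_{h=0}^{i-2}t(h,i,j).$$
We will show that the weights (1) have three properties, for all spans of length at least 2.

- **Balance.** The splits of $(i,j)$ have total weight $M(i,j)$. Unless $(i,j)$ is the root, so do the splits that have it as a child.
- **Positivity.** Every split has positive weight.
- **Slack.** $t(i,i+1,j)>D(i,j)$.

**Part 1: These properties suffice.** Generate a tree from the top down. A bound constituent splits off its first word. A free constituent $(i,j)$ splits at $k$ with probability
$$\frac{t(i,k,j)-[k=i+1]\,D(i,j)}{M(i,j)-D(i,j)}.$$
These numbers are positive and sum to 1. By Lemma 1, the possible outputs are exactly the recoverable trees.

We claim that each split is used with probability $t/c_n$, and argue by downward induction on the length of its parent. Suppose the claim holds for all parents longer than $(i,j)$. Then $(i,j)$ occurs with probability $M(i,j)/c_n$, by balance or because it is the root. It occurs bound with probability $D(i,j)/c_n$. Adding its bound and free occurrences gives probability $t(i,k,j)/c_n$ for each of its splits.

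The generated tree therefore has the uniform chart. By Lemma 1, we can assign to each recoverable tree a score vector that produces it. This gives the required distribution on scores.

**Part 2: Balance.** We first show that $Z$ contributes nothing to either sum. The function $c_ac_bc_mZ(a,b,m)$ changes sign when any two of its arguments are exchanged. Its sum over $a+b=\ell$ is therefore zero.

Now fix a span with parameters $i,\ell,r$ and $m=i+r+1$. The splits that have it as a right child have argument triples $(h,\ell,m-h)$, for $1\le h\le i$. Those that have it as a left child have triples $(\ell,m-h,h)$, for $i<h\le m-1$, and these are cyclic shifts of $(h,\ell,m-h)$. The total is thus a sum over $(h,\ell,m-h)$ for $1\le h\le m-1$. It vanishes by the symmetry $h\leftrightarrow m-h$.

Without $Z$, the weights have generating function
$$G(u,\alpha,\beta,v)=\frac{\alpha\beta\,\bigl(1+(P+Q)/2\bigr)}{1-u-v}.$$
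Put $\omega=C(z)$, where $z$ marks the length of a span. Summing over the splits of a span gives
$$G(u,\omega,\omega,v)=\frac{\omega^2}{1-u-v},$$
whose coefficient of $x^iz^\ell y^r$ is $c_\ell c_m$ for $\ell\ge2$.

Let $J=\omega(\omega-u)(\omega-v)/\bar\omega$. The weights of a span as a right child and as a left child have generating functions
$$G(u,u,\omega,v)=\frac{\omega\,(u+uvJ/2)}{1-u-v},\qquad G(u,\omega,v,v)=\frac{\omega\,(v-uvJ/2)}{1-u-v}.\tag{6}$$
Their sum is $\omega/(1-u-v)-\omega$. Its coefficient is $c_\ell c_m$ whenever $m\ge2$, as required.

**Part 3: Positivity.** At the root $f>\frac12$, and for $a=b=1$ we have $f=1$.

In (3), if $i,r\ge1$, then $X=Y$ and
$$2f\ge2-2W+V-2U=3V-2W>0.$$
If $r=0$, then $2f=1-\rho_a+\rho_m>0$. If $i=0$, then $2f=3+\rho_b-\rho_m>0$.

In (4), we have $U-W+Y\ge\frac14$, because $Y>\frac14$ when $r\ge1$ and $U-W=1$ when $r=0$. Using $\gamma_m\ge2$,
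$$f\ge1+\tfrac18(\gamma_b-2)-\tfrac14-\tfrac38-\tfrac14(\gamma_b-2)>\tfrac18.$$

In (5), we have $V-W+X\le V+U=1$. Hence $f\ge(8-\gamma_a-\gamma_m)/4>0$.

**Part 4: Slack for short spans and at the boundary.** If $i\le1$, then $D(i,j)=0$. If $i\ge2$ and $\ell=2$, then balance and positivity give
$$t(i,i+1,j)=M(i,j)\ge D(i,j)+t(i-1,i,j)>D(i,j).$$
From now on, let $i\ge2$ and $\ell\ge3$. We must show that
$$\sigma=\frac{t(i,i+1,j)-D(i,j)}{c_\ell c_m}>0.$$

Suppose $r=0$. A proper suffix is always a right child, so $D(i,n)=c_\ell c_m-t(i-1,i,n)$. On proper suffixes, (4) reduces to $f=(\gamma_b+\gamma_m)/4$. Therefore
$$t(i,i+1,n)=\tfrac14(c_\ell c_m+c_{\ell-1}c_{m+1}),\qquad t(i-1,i,n)=\tfrac14(c_{\ell+1}c_{m-1}+c_\ell c_m).$$
It follows that
$$\sigma=\tfrac14(\rho_\ell\gamma_m+\gamma_\ell\rho_m-2)\ge\tfrac12\left(\sqrt{\rho_\ell\gamma_\ell\,\rho_m\gamma_m}-1\right)>0.$$

**Part 5: A formula for the remaining slack.** Now let $r\ge1$, so that $m\ge4$. Abbreviate $\rho=\rho_\ell$ and $\gamma=\gamma_\ell$, and put
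$$\mu=\frac{c_{m-1}}{c_m},\qquad\nu=\frac{c_{m-2}}{c_m},\qquad\theta=\frac{c_ic_r}{c_m},\qquad K=\sum_{h=1}^r\frac{c_hc_{m-1-h}}{c_m}.$$
We compute three weights, each divided by $c_\ell c_m$.

By (4), with $U=1-V$ and $\rho\gamma_{\ell-1}=1$, the split $(i,i+1,j)$ has weight
$$S=\tfrac14+\rho\left(\tfrac14\gamma_m-\tfrac12\mu\right)-\tfrac12V(1-\rho-\rho\rho_{\ell-1}).$$

Every split counted by $D(i,j)$ has two children of length at least 2 and a parent other than the root. So $Z$ vanishes on these splits, and we may omit $Z$ throughout when computing $D$. Apply (2) to the series $J$ in (6), and use
$$\langle u\bar uv\bar v\rangle=\langle xy\rangle=\nu,\qquad\langle uv(\bar u+\bar v)\rangle=\langle uv+uv(1-u-v)\rangle=\mu+\theta.$$
The weight of $(i,j)$ as a right child, without $Z$, is then
$$H=1-V+\tfrac12\bigl((\gamma-1)\nu-\mu-\theta+\rho\mu\bigr).$$

For the parent $(i-1,j)$, the quantities $V$ and $W=Y$ take the values $K/\mu$ and $\nu/\mu$. By (4), the split $(i-1,i,j)$ has weight, without $Z$,
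$$H'=\tfrac12\bigl(\mu\gamma-\nu-K(\gamma-1-\rho)\bigr).$$

Since $\sigma=S-(H-H')$, we obtain
$$\sigma=\rho\left(\tfrac14\gamma_m-\mu\right)-\tfrac34+\tfrac12\bigl(\mu(\gamma+1)-\nu\gamma+\theta\bigr)+\tfrac12V(1+\rho+\rho\rho_{\ell-1})-\tfrac12K(\gamma-1-\rho).\tag{7}$$

**Part 6: The remaining slack is positive.** We first remove the dependence on $i$ and $r$, and then the dependence on $\ell$. Put
$$A=\tfrac12+\tfrac58\rho\ge\tfrac{21}{32},\qquad B=\tfrac12(\gamma-1-\rho)\le\tfrac{11}8.$$
Since $\rho_{\ell-1}>\frac14$, the last two terms of (7) are together at least
$$AV-BK=\sum_{h=1}^r\frac{c_hc_{m-h}}{c_m}\,(A-B\rho_{m-h}).$$
The term $h=1$ equals $A\mu-B\nu$. Separating it gives $\sigma\ge g(\rho,\gamma)+E$, where
$$g(\rho,\gamma)=\rho\left(\tfrac14\gamma_m-\tfrac38\mu+\tfrac12\nu\right)+\gamma\left(\tfrac12\mu-\nu\right)+\mu+\tfrac12\nu-\tfrac34,$$
$$E=\frac\theta2+\sum_{h=2}^r\frac{c_hc_{m-h}}{c_m}\,(A-B\rho_{m-h}).$$

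In the last sum, $m-h\ge i+1\ge3$. The terms with $m-h\ge4$ are positive, because $\frac{21}{32}>\frac{11}8\cdot\frac25$. A term with $m-h=3$ requires $i=2$ and $h=r$, and it is at least $2\theta\left(\frac{21}{32}-\frac{11}{16}\right)=-\theta/16$. Hence
$$E\ge\tfrac7{16}\theta>0.$$

The coefficients of $\rho$ and $\gamma$ in $g$ are nonnegative, since $\gamma_m\ge2$, $\mu\le1$ and $\nu/\mu=\rho_{m-1}\le\frac12$. Also
$$\rho>\tfrac14,\qquad\gamma\ge2,\qquad\gamma>1/\rho\ge8-16\rho.$$
So $(\rho,\gamma)$ is coordinatewise at least some point of the segment from $(\frac14,4)$ to $(\frac38,2)$. As $g$ is affine, $g(\rho,\gamma)\ge\min(g_1,g_2)$, where
$$g_1=g(\tfrac14,4)=\tfrac1{16}\gamma_m+\tfrac{93}{32}\mu-\tfrac{27}8\nu-\tfrac34,$$
$$g_2=g(\tfrac38,2)=\tfrac3{32}\gamma_m+\tfrac{119}{64}\mu-\tfrac{21}{16}\nu-\tfrac34.$$

Substitute
$$\gamma_m=\frac{4m-2}{m+1},\qquad\mu=\frac m{2(2m-3)},\qquad\nu=\frac{m(m-1)}{4(2m-3)(2m-5)}.$$
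With $\Delta=(m+1)(2m-3)(2m-5)$, this gives
$$g_1=\frac{4m^3+9m^2+5m-840}{64\,\Delta},\qquad g_2=\frac{4m^3-69m^2+647m-1800}{128\,\Delta}.$$
Both numerators increase for $m>0$. For the second, the derivative $12m^2-138m+647$ has negative discriminant. Three cases remain.

- If $m\ge6$, the numerators are at least 378 and 462, so $\sigma>0$.
- If $m=5$, then $g_1=-\frac3{448}$ and $g_2=\frac1{128}$. Here $\theta\ge\frac1{14}$, so $E\ge\frac1{32}$ and $\sigma>0$.
- If $m=4$, then $g_1=-\frac7{80}$ and $g_2=-\frac1{160}$. Here $i=2$ and $r=1$, so $E=\theta/2=\frac1{10}$ and $\sigma\ge\frac1{80}$.

This proves the slack property and completes the proof. ∎

### B.3 Proof of Proposition 2

If a recoverable tree contains $(0,2)$ and $(2,n)$, then $(2,n)$ is bound, so the tree also contains $(3,n)$. Under any distribution on recoverable trees, the pair $\{(0,2),(2,n)\}$ is therefore at most as likely as the pair $\{(2,n),(3,n)\}$.

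Among all binary trees, these pairs occur in $c_{n-2}$ and $2c_{n-3}$ trees respectively. For $n\ge6$ the first number is larger, because $\gamma_{n-3}>2$. ∎

### B.4 Proof of Proposition 3

Call a word a *left record* if it outscores all earlier words, and a *right record* if it outscores all later words. Let word $k$ have the highest score.

The proper prefix constituents are the prefix constituents of the tree on words $1,\dots,k-1$, including its root. By induction, $(0,\ell)$ is a constituent exactly when word $\ell+1$ is a left record.

The proper suffix constituents are the suffix starting at word $k$, if $k>1$, and the suffix constituents of the tree on words $k+1,\dots,n$, including its root. By induction, a proper suffix is a constituent exactly when its first word or the preceding word is a right record.

Let $E_h$ be the event that word $h$ is a left record. By reversibility, the difference in the proposition equals
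$$\Pr[E_\ell\cup E_{\ell+1}]-\Pr[E_{\ell+1}]=\Pr[E_\ell\setminus E_{\ell+1}]=\Pr\bigl[s_\ell=\max(s_1,\dots,s_{\ell+1})\bigr].$$

If the chart is uniform, this vanishes for all $2\le\ell\le n-1$. The highest score is then almost surely at word 1 or word $n$, each with probability $\frac12$. So $(0,n-1)$ has probability $\frac12$. Its probability in the uniform chart is $\rho_n$, which is less than $\frac12$ for $n\ge4$. ∎

### B.5 Proof of Proposition 4

Let $\Lambda(T)$ be the total length of the constituents of $T$ that have at least two words. This is also the sum of the depths of the words. Its expectation is determined by the chart.

**Part 1: The gap-scoring parser.** A span is a constituent exactly when each gap bordering it outscores all the gaps inside it. For $2\le\ell<n$, this has probability $1/\ell$ for a prefix or suffix, and $2/(\ell(\ell+1))$ for each of the other $n-\ell-1$ spans. The expected number of constituents of length $\ell$ is therefore $2n/(\ell(\ell+1))$, and
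$$\mathbb E\Lambda=2n\sum_{h=2}^n\frac1h<2n\ln n-0.8454\,n+1.$$
Here we used $\sum_{h\le n}1/h<\ln n+0.5773+1/(2n)$.

**Part 2: Recoverable trees.** Let $\varphi=(1+\sqrt5)/2$ and $F(N)=N\log_\varphi N-2N+1$. We show by induction that every recoverable tree on $n$ words has $\Lambda\ge F(N)$, where $N=n+1$. For $n=1$, we have $F(2)<0$.

Since $\varphi^{-1}+\varphi^{-2}=1$, Gibbs' inequality gives, for positive $N_1,N_2$ with sum $N$,
$$N\log_\varphi N\le N_1\log_\varphi N_1+N_2\log_\varphi N_2+N_1+2N_2.\tag{8}$$
For a tree $(T_1\ (w\ T_2))$ in which $T_h$ has $N_h-1$ words, (8) yields
$$\Lambda\ge(N-1)+N_2+F(N_1)+F(N_2)\ge F(N).$$
For a tree $(w\ T_2)$ or $(T_1\ w)$, taking $N_2=1$ in (8) yields
$$\Lambda\ge(N-1)+F(N-1)\ge F(N).$$

Every recoverable tree thus has $\Lambda>2.078\,n\ln n-2n-1$. This exceeds the bound of Part 1 whenever $n(0.078\ln n-1.1546)>2$, which holds for all $n\ge3\times10^6$. ∎
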